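# Gain–Phase Trade-Offs in Partitioned Decentralized Stability Criteria: Convexity, Its Converse, and Sharp Exchange Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned stability criteria assign a gain limit to some converters and a half-plane of admissible phases to the others. This paper asks which trade-offs between these limits a network can have at a given frequency. For every network and any number of converter subsets, the limits that exclude a closed-loop pole form a convex set in decibels and degrees, provided each phase limit ranges over an open interval of length π. The same holds for the limits certified by quadratic constraints. Conversely, if there is at least one gain subset, every convex set that is closed under lowering the gain limits is approximated by the exact region of some network. Networks here are arbitrary complex matrices of any size, not necessarily passive or reciprocal. For one gain subset and one phase subset of $l$ converters, rotating the phase limit toward one that is safe for that subset alone costs at most an explicit factor $\rho^l$ in gain. Under the corresponding certified hypotheses the factor is $\rho$, whatever the size of the network. Both factors are attained. As an application, when the phase block of the network is sectorial, we find sharp guarantees for the parameter selection of Cifelli and Anta. We also disprove the assumption of a universally best multiplier weight on which it rests.

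## I. Introduction

Operators of converter-dominated grids need stability requirements that each manufacturer can verify alone. Mixed small-gain and small-phase conditions are a convenient source of such requirements, since they reduce to limits on a Bode plot [1], [2]. They are instances of quadratic constraints [3], and recent work has enlarged the class of multipliers and automated the search for them [4]–[6]. Gain and phase conditions cannot, however, be assigned freely to different converters. Mixing individually valid specifications at one frequency may lose stability [7].

Cifelli and Anta [8] showed how to mix them correctly. Grid-following converters receive a gain limit $\gamma$, grid-forming converters receive a half-plane with orientation $\theta$, and a network constraint with a weight $\kappa$ couples the two. They prove that the admissible set $\mathcal L_\kappa$ is convex in $\gamma$ and in $\theta$ separately, and they enclose it in a rectangle. To select limits, they maximize $\gamma$ and then reduce it by a factor $\eta$ to make room for the phases. This procedure assumes that one set $\mathcal L_\kappa$ contains all the others.

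The shape of the trade-off is left undetermined by these results. An operator with two valid sets of limits does not know whether a compromise between them is valid, or how much phase a reduction in gain will buy. This paper therefore asks: *which gain–phase trade-offs can a network have?* We consider both the certificate and the exact region that it approximates. To our knowledge, the question has not been studied.

Our contributions are the following. First, we prove that valid limits can be interpolated linearly in $\log\gamma$ and $\theta$, for any network and any number of subsets, whenever the angles differ by less than π. Second, we prove a converse for the exact region. Over all complex network matrices, with at least one gain subset and angles in an open interval of length π, this interpolation and the lowering of gain limits are the only valid inferences. Third, for two subsets, we determine the exact worst-case price in gain of rotating the phase limit. Finally, for a sectorial phase block, we show that the procedure of [8] returns at least a fraction $(1-\eta)/(1+\eta)$ of its outer bound on $\theta$, and at least a fraction $1-\eta$ of the range available with other weights. Both fractions are sharp. The second is approached by strictly passive networks, on which the assumption of [8] fails.

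Several ingredients are classical. For gain limits alone, convexity in logarithmic scalings is known [9]. Phase versions of the structured singular value are studied in [10], [11]. Our convexity proof for the exact region adapts the tube argument used for complements of amoebas and coamoebas [12]. The converse uses exponential weights in the manner of Combes and Thomas [13]. The exchange law uses a Bernstein–Walsh argument for the spectral radius [14].

## II. Partitioned Gain–Phase Conditions

### A. Codes and Safety

Fix a frequency $\omega$. The $n$ converters are represented by $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n)$, with $\Delta_i\in\mathbb C^{p\times p}$, and the network by $H\in\mathbb C^{np\times np}$. In [8], $p=2$, $\Delta_i=J_{C_i}(j\omega)$ and $H=\mathbf J_{net}^{-1}(j\omega)$. Here a *network* is any such matrix $H$; its inverse is never needed. We write $\operatorname{He}A=(A+A^*)/2$.

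The buses are divided into gain subsets $\mathcal G_1,\dots,\mathcal G_a$ and phase subsets $\mathcal P_1,\dots,\mathcal P_b$. A *code* is a point $x=(\lambda,\theta)\in\mathbb R^a\times\mathbb R^b$, with gain limits $\gamma_r=e^{\lambda_r}$. The converters *comply* with $x$ if

$$
\overline\sigma(\Delta_i)<\gamma_r\quad(i\in\mathcal G_r),\qquad \operatorname{He}(e^{j\theta_s}\Delta_i)\succ0\quad(i\in\mathcal P_s). \tag{1}
$$

The second condition says that $\Delta_i$ is sectorial, with phases in $(-\pi/2-\theta_s,\ \pi/2-\theta_s)$.

A code is *safe* if $\det(I+H\Delta)\ne0$ for every compliant $\Delta$. The set of safe codes is the exact region $\mathcal S$. Suppose that the open-loop systems are stable and proper, and that the converters comply with a safe code at each $\omega\in[0,\infty]$. Then the closed loop is stable by the Nyquist criterion, because (1) is preserved when $\Delta$ is scaled by a number in $(0,1]$. An unsafe code admits converter values that place a closed-loop pole at $j\omega$.

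### B. Quadratic Constraints

A triple $(\alpha,\beta,z)$ with $\alpha_r,\beta_r>0$ and $z_s\in\mathbb C\setminus\{0\}$ is *valid* if, whenever $y=Hu$,

$$
\sum_r\left(\alpha_r\|u_{\mathcal G_r}\|^2-\beta_r\|y_{\mathcal G_r}\|^2\right)+2\sum_s\operatorname{Re}\left(z_s\,y_{\mathcal P_s}^*u_{\mathcal P_s}\right)\ge0. \tag{2}
$$

A code is *certified* with weights $\mu_r,\kappa_s>0$ if the triple

$$
\alpha_r=\mu_r/\gamma_r,\qquad \beta_r=\mu_r\gamma_r,\qquad z_s=\kappa_se^{j\theta_s}
$$

is valid. Certified codes are safe. Indeed, if $(I+H\Delta)y=0$ with $y\neq0$ and $\Delta$ compliant, then $u=-\Delta y$ violates (2).

When $a=b=1$, we take $\mu=1$, write codes as $(\gamma,\theta)$, and index the blocks of $H$ by $g$ and $\phi$. The codes certified with weight $\kappa$ then form the set $\mathcal L_\kappa$ of [8]. Lowering a gain limit preserves both safety and certification.

**Proposition II.1 (Duality).**

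1) Consider two valid triples in which corresponding entries $z_s$ make an angle smaller than π. Their entrywise arithmetic mean and their entrywise harmonic mean are valid.
2) $\mathcal L_\kappa(H)=\mathcal L_{1/\kappa}(H^T)$.

*Proof.* Given in Appendix A. ∎

### C. Links and Rings

All examples are built with $p=1$. They extend to any $p$, since replacing $H$ by $H\otimes\operatorname{diag}(1,0,\dots,0)$ changes neither $\mathcal S$ nor $\mathcal L_\kappa$. For $\mathcal L_\kappa$ one may also use $H\otimes I_p$. Both sets turn direct sums of networks into intersections.

A *link* is a group of buses with an extra scalar input $e$ and output $o$:

$$
y=Tu+we,\qquad o=c^Tu+c_0e,\qquad u=-\Delta y .
$$

It is *well posed* for a code if $I+T\Delta$ is invertible for all compliant $\Delta$. Then $o=F(\Delta)e$, and the *worst-case gain* is $G=\sup|F(\Delta)|$ over compliant $\Delta$. A single gain bus is the link $y=e$, $o=u$, with $G=\gamma$. A constant factor is a link without buses.

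A *ring* is a cyclic series connection of links, at least one of which is a single gain bus. Eliminating the signals $e$ and $o$ gives a network $y=Hu$. If all links are well posed, $I+H\Delta$ is singular exactly when $\prod F=1$. The converter at the gain bus can be rotated and shrunk at will, so

$$
\text{the code is safe for the ring}\iff \prod G\le1. \tag{3}
$$

## III. Characterization of the Admissible Sets

### A. Convexity

**Theorem III.1 (Interpolation of Codes).** Let $x^0,x^1$ be codes with $|\theta_s^1-\theta_s^0|<\pi$ for all $s$. Let $x^t=(1-t)x^0+tx^1$, with $0\le t\le1$.

1) If $x^0$ and $x^1$ are safe, then $x^t$ is safe.
2) If they are certified with weights $(\mu^0,\kappa^0)$ and $(\mu^1,\kappa^1)$, then $x^t$ is certified with the weights $(\mu_r^0)^{1-t}(\mu_r^1)^t$ and $(\kappa_s^0)^{1-t}(\kappa_s^1)^t$.

*Proof.* 1) Let $\Delta$ comply with $x^t$. At a gain bus $i\in\mathcal G_r$, write $\Delta_i=e^{\xi_i}R_i$ with $\overline\sigma(R_i)\le1$ and $\xi_i<\lambda_r^t$. At a phase bus $i\in\mathcal P_s$, use the sectorial decomposition [15]

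$$
\Delta_i=T_i^*\operatorname{diag}_k(e^{j\xi_{ik}})T_i,\qquad |\xi_{ik}+\theta_s^t|<\pi/2,
$$

with $T_i$ invertible. Keep $R_i$ and $T_i$ fixed, and replace the real vector $\xi$ by a complex vector $\zeta$. This defines an entire function $\Delta(\zeta)$.

Let $B^\tau$ be the open box given by $\xi_i<\lambda_r^\tau$ and $|\xi_{ik}+\theta_s^\tau|<\pi/2$. Then $\Delta(\zeta)$ complies with $x^\tau$ whenever $\operatorname{Re}\zeta\in B^\tau$. Hence $f(\zeta)=\det(I+H\Delta(\zeta))$ has no zero on the tube over $B^0\cup B^1$. This base is connected, by the hypothesis on the angles.

Bochner's theorem [16, Thm. 2.5.10] states that a function holomorphic on the tube over a connected open base extends holomorphically to the tube over its convex hull. Applied to $1/f$, together with the identity theorem, it shows that $f$ has no zero there. The convex hull contains $B^t=(1-t)B^0+tB^1$, so $f(\xi)\ne0$.

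2) Take first $t=1/2$. If $h$ is an entry of the triple to be validated, the corresponding entries of the two given triples are $h\varsigma$ and $h/\varsigma$, with $\operatorname{Re}\varsigma>0$. Replace the two triples by their arithmetic and harmonic means, which are valid by Proposition II.1. This replaces $\varsigma$ by $(\varsigma+\varsigma^{-1})/2$, and so squares the number $(\varsigma-1)/(\varsigma+1)$, whose modulus is below one.

Under iteration every $\varsigma$ tends to $1$, and (2) passes to the limit. Repeated bisection gives all dyadic $t$, and continuity gives the rest. ∎

An operator can thus blend two published codes without consulting the network model, and $t$ may depend on the frequency. When each angle is confined to an open interval of length π, maximizing a concave function of the limits is a convex problem in the variables $(\lambda,\theta,\log\mu,\log\kappa)$. This remains true with several contingencies, each having its own weights.

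**Remark 1.** It is essential that each converter has only one type of limit. Let $H=-1$ and impose both conditions in (1) on a single converter. The code is safe exactly when $\lambda\le0$ or $\cos\theta\le0$. Thus $(0,0)$ and $(1,\pi/2)$ are safe, and their midpoint is not.

### B. The Converse

To show that there is no further rule, we need a link of phase buses whose worst-case gain is nearly exponential in $\theta$. For a phase limit, this plays the part that a chain of gain buses plays for a gain limit.

**Proposition III.2 (Exponential Link).** Let $0<\epsilon<\psi<\pi/2$. For every sufficiently large integer $N$ there is a link of phase buses that is well posed for all $|\theta|\le\psi$ and satisfies

$$
|\log G(\theta)+N\theta|\le3\epsilon N,\qquad|\theta|\le\psi. \tag{4}
$$

*Proof.* Given in Appendix B. ∎

Conjugating all coefficients of this link replaces $G(\theta)$ by $G(-\theta)$.

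Let $Q=\mathbb R^a\times(-\pi/2,\pi/2)^b$. Centering the intervals at zero is only a choice of phase reference. For $A\subset Q$, define

$$
\widehat A=\{(\lambda',\theta):\ (\lambda,\theta)\in\operatorname{conv}A\text{ for some }\lambda\ge\lambda'\},
$$

where the inequality is componentwise.

**Theorem III.3 (Characterization of Exact Regions).** Let $a\ge1$, and let $A,B\subset Q$ be nonempty and compact. The following are equivalent.

1) Some network with $a$ gain subsets and $b$ phase subsets, of any sizes, makes every code in $A$ safe and every code in $B$ unsafe.
2) $B\cap\widehat A=\emptyset$.

*Proof.* If $A\subset\mathcal S$, then $\widehat A\subset\mathcal S$ by Theorem III.1. So 1) implies 2).

Assume 2), and choose $0<\psi<\pi/2$ bounding the moduli of all angles in $A\cup B$. Fix $x\in B$. Since $\widehat A$ is closed and convex, there is an affine function

$$
\ell(\lambda,\theta)=\sum_rm_r\lambda_r+\sum_sk_s\theta_s-\ell_0
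$$

that is negative on $\widehat A$ and positive at $x$. Each $m_r\ge0$, because $\widehat A$ is unbounded below in $\lambda_r$. Since $A$ is compact, we can perturb and rescale $\ell$ so that the $m_r$ are positive integers and the $k_s$ are nonzero integers, while keeping $\max_A\ell<0<\ell(x)$.

Choose $0<\epsilon<\psi$ so small that

$$
\epsilon':=3\epsilon\sum_s|k_s|<\min\{\ell(x)/2,\ -\max_A\ell\},
$$

and take $N$ as in Proposition III.2. Form a ring from:

- $Nm_r$ single gain buses assigned to $\mathcal G_r$, for each $r$;
- $|k_s|$ exponential links assigned to $\mathcal P_s$, conjugated when $k_s>0$, for each $s$;
- the constant factor $e^{-N\ell_0}$.

By (4), every code $x'\in A\cup B$ satisfies

$$
\left|\log\prod G-N\ell(x')\right|\le N\epsilon'.
$$

By (3), all of $A$ is safe for this ring, and every $x'\in B$ with $\ell(x')>\ell(x)/2$ is unsafe. The latter codes form a neighborhood of $x$ in $B$. Finitely many such neighborhoods cover $B$, and the direct sum of the corresponding rings proves 1). ∎

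In particular, let $K\subset Q$ be convex, relatively closed, and closed under lowering the gain limits. Then some exact region contains any prescribed compact subset of $K$ and avoids any prescribed compact subset of $Q\setminus K$.

Taking $B$ to be a single point gives a second reading. A code is safe on *every* network on which the codes in $A$ are safe if and only if it belongs to $\widehat A$.

## IV. Exchange Law Between Gain and Phase

The networks of Theorem III.3 may be very large. We now show that a bound on their size limits how steep the trade-off can be. From here on, $a=b=1$ and the phase subset has $l\ge1$ buses.

Call $\theta_1$ *safe for the phase subset alone* if $I+H_{\phi\phi}\Delta_\phi$ is invertible for all $\Delta_\phi$ complying with $\theta_1$. This is necessary for any code $(\gamma,\theta_1)$ to be safe. The corresponding necessary condition for a certificate is

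$$
\operatorname{He}(e^{-j\theta_1}H_{\phi\phi})\succeq0. \tag{5}
$$

For $0\le\tau<\psi<\pi$, put

$$
\rho(\tau,\psi)=\frac{\sin\frac{\psi-\tau}2}{\sin\frac{\psi+\tau}2}=\frac{\tan\frac\psi2-\tan\frac\tau2}{\tan\frac\psi2+\tan\frac\tau2}. \tag{6}
$$

**Theorem IV.1 (Exchange Law).** Let $\psi=|\theta_1-\theta_0|\in(0,\pi)$, and let $\theta$ lie strictly between $\theta_0$ and $\theta_1$. Put $\tau=|\theta-\theta_0|$ and $\rho=\rho(\tau,\psi)$.

1) If $(\gamma,\theta_0)$ is safe and $\theta_1$ is safe for the phase subset alone, then $(\rho^l\gamma,\theta)$ is safe.
2) If $(\gamma,\theta_0)\in\mathcal L_\kappa$ and (5) holds, then $(\rho\gamma,\theta)\in\mathcal L_\kappa$.

Neither factor can be increased, for any $l$, $\psi$ and $\tau$.

*Proof.* Replace $H$ by $H\operatorname{diag}(\gamma I,e^{-j\theta_0}I)$, which divides the weight by $\gamma$, and conjugate if necessary. We may then assume $\gamma=1$, $\theta_0=0$, $\theta=\tau$ and $\theta_1=\psi$. Sharpness is proved in Section VI-A.

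1) Suppose that $\Delta$ complies with $(\rho^l,\tau)$ and that $(I+H\Delta)y=0$ with $y\ne0$.

We first embed the phase converters in a family of low degree. Let $\Omega$ be the nonempty open sector of numbers $\epsilon$ with $\operatorname{Re}(e^{j\vartheta}\epsilon)>0$ for all $\vartheta\in[0,\psi]$. At a phase bus with $y_i\ne0$, put $s_i=y_i^*\Delta_iy_i/\|y_i\|^2$. Since $\operatorname{Re}(e^{j\tau}s_i)>0$, every ray of $\Omega$ meets the line $\operatorname{Re}(e^{j\tau}(s_i-\epsilon))=0$. Choose $\epsilon_i\in\Omega\setminus\{s_i\}$ on this line, and set

$$
w_i=-je^{j\tau}(\Delta_i-\epsilon_iI)y_i,\qquad S_i=\frac{w_iw_i^*}{y_i^*w_i}.
$$

The denominator is real and nonzero. So $S_i$ is Hermitian of rank one, and $(\epsilon_iI+je^{-j\tau}S_i)y_i=\Delta_iy_i$. If $y_i=0$, take $S_i=0$ and any $\epsilon_i\in\Omega$. Define

$$
\Delta_\phi(\zeta)=\operatorname{diag}(\epsilon_iI+j\zeta S_i),\qquad\zeta_0=e^{-j\tau}.
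$$

Replacing $\Delta_\phi$ by $\Delta_\phi(\zeta_0)$ preserves the null vector $y$. Moreover, $\Delta_\phi(\zeta)$ complies with $\vartheta\in[0,\psi]$ whenever $e^{j\vartheta}\zeta$ is real.

The angles $0$ and $\psi$ are safe for the phase subset alone. By Theorem III.1 applied to $H_{\phi\phi}$, so is every angle between them. The polynomial

$$
P(\zeta)=\det(I+H_{\phi\phi}\Delta_\phi(\zeta))
$$

has degree at most $\sum_i\operatorname{rank}S_i\le l$. It therefore has no real zeros, and its zeros in the lower half-plane have the form $\zeta_k=r_ke^{-j\vartheta_k}$ with $\psi<\vartheta_k<\pi$.

Next consider the loop seen by the gain subset,

$$
R(\zeta)=\left[H_{gg}-H_{g\phi}\Delta_\phi(\zeta)(I+H_{\phi\phi}\Delta_\phi(\zeta))^{-1}H_{\phi g}\right]\Delta_g .
$$

The matrix $PR$ is polynomial, and

$$
\det\left(I+H\operatorname{diag}(c\Delta_g,\Delta_\phi(\zeta))\right)=P(\zeta)\det(I+cR(\zeta)),\qquad c\in\mathbb C .
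$$

Hence $R(\zeta_0)$ has the eigenvalue $-1$. For real $\zeta$, safety of $(1,0)$ implies that the spectral radius of $R(\zeta)$ is at most $g:=\overline\sigma(\Delta_g)<\rho^l$.

Let $\mathcal B(\zeta)=\prod_k(\zeta-\zeta_k)/(\zeta-\overline{\zeta_k})$, with multiplicities. For each integer $m\ge1$, the rational function $\operatorname{tr}[(\mathcal BR)^m]$ has no poles in the closed lower half-plane. It is bounded by $np\,g^m$ on the real axis, and hence also at infinity. By the maximum principle, the same bound holds at $\zeta_0$.

The spectral radius of a matrix $M$ equals $\limsup_m|\operatorname{tr}M^m|^{1/m}$, so $|\mathcal B(\zeta_0)|\le g$. On the other hand,

$$
\frac{|\zeta_0-\zeta_k|^2}{|\zeta_0-\overline{\zeta_k}|^2}
=\frac{(1-r_k)^2+4r_k\sin^2\frac{\vartheta_k-\tau}2}{(1-r_k)^2+4r_k\sin^2\frac{\vartheta_k+\tau}2}
\ge\rho(\tau,\vartheta_k)^2\ge\rho^2,
$$

because (6) is less than one and increases with $\psi$. There are at most $l$ factors, so $|\mathcal B(\zeta_0)|\ge\rho^l>g$. This is a contradiction.

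2) By a Schur complement on the first block, $(\gamma,\theta)\in\mathcal L_\kappa$ if and only if the Hermitian matrix

$$
M(\gamma,\theta)=\begin{bmatrix}I&\gamma H_{gg}&\gamma H_{g\phi}\\ *&I&\gamma\kappa e^{j\theta}H_{\phi g}^*\\ *&*&2\gamma\kappa\operatorname{He}(e^{-j\theta}H_{\phi\phi})\end{bmatrix}
$$

is positive semidefinite. Write

$$
e^{j\tau}=\sigma+\sigma'e^{j\psi},\qquad\sigma=\frac{\sin(\psi-\tau)}{\sin\psi},\qquad\sigma'=\frac{\sin\tau}{\sin\psi}. \tag{7}
$$

With $\circ$ denoting multiplication block by block,

$$
M(\rho,\tau)=C\circ M(1,0)+\operatorname{diag}\left(0,\,0,\,2\rho\kappa\sigma'\operatorname{He}(e^{-j\psi}H_{\phi\phi})\right),
$$

where

$$
C=\begin{bmatrix}1&\rho&\rho\\ \rho&1&\rho e^{j\tau}\\ \rho&\rho e^{-j\tau}&\rho\sigma\end{bmatrix}.
$$

Put $\chi=\sin\frac{\psi+\tau}2$. Then

$$
1-\rho^2=\frac{\sin\psi\sin\tau}{\chi^2},\qquad 1-\rho\cos\tau=\frac{\cos\frac{\psi-\tau}2\,\sin\tau}{\chi}.
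$$

It follows that $\det C=\rho\,[\sigma(1-\rho^2)-2\rho(1-\rho\cos\tau)]=0$. The leading $2\times2$ block of $C$ is positive definite, so $C\succeq0$. The Schur product theorem and (5) give $M(\rho,\tau)\succeq0$. ∎

For example, rotating a certified code by $15^\circ$ toward an angle that is $60^\circ$ away and satisfies (5) costs at most $4.1$ dB, on any network. This does not follow from convexity, since no positive gain limit is assumed at $\theta_1$.

## V. Selection of $\kappa$ and $\eta$

Assume that $H_{\phi\phi}$ is sectorial. Then (5) defines, modulo $2\pi$, an interval $[\theta_-,\theta_+]$ of length at most π. This is the outer bound on $\theta$ given in [8].

Algorithm 1 of [8] first maximizes $\gamma$ over all $\theta$ and $\kappa$. We assume, as the algorithm requires, that the maximum is attained, at $(\overline\gamma,\theta^\star)\in\mathcal L_{\tilde\kappa}$ with $\theta^\star\in[\theta_-,\theta_+]$. For a chosen $\eta\in(0,1)$, the algorithm then returns the endpoints of $\Theta_{\tilde\kappa}$, where

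$$
\Theta_\kappa=\{\theta\in[\theta_-,\theta_+]:\ (\eta\overline\gamma,\theta)\in\mathcal L_\kappa\}.
$$

We write $|\cdot|$ for the diameter of a set.

**Theorem V.1 (Sharp Guarantees).** Under these assumptions,

$$
|\Theta_{\tilde\kappa}|\ge\frac{1-\eta}{1+\eta}\,(\theta_+-\theta_-), \tag{8}
$$

$$
|\Theta_{\tilde\kappa}|\ge(1-\eta)\,\Big|\bigcup_{\kappa>0}\Theta_\kappa\Big|. \tag{9}
$$

For every $\eta$, both constants are best possible. The constant in (9) is best possible even among networks with $\operatorname{He}H\succ0$. For some of these networks, $\{\mathcal L_\kappa\}$ has no greatest element.

*Proof.* Normalize so that $\overline\gamma=1$ and $\theta^\star=0$. We bound the extent of $\Theta_{\tilde\kappa}$ on the positive side; the negative side follows by conjugation.

If $\theta_+=\pi$, then $\operatorname{He}H_{\phi\phi}=0$. In that case $M(1,0)\succeq0$ forces $H_{g\phi}=0$ and $H_{\phi g}=0$, so $\Theta_{\tilde\kappa}=[\theta_-,\theta_+]$. If $\theta_+=0$, there is nothing to prove on this side. Assume therefore $0<\theta_+<\pi$.

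By (6), $\rho(\tau,\theta_+)=\eta$ when

$$
\tau=2\arctan\left(\frac{1-\eta}{1+\eta}\tan\frac{\theta_+}2\right).
$$

This angle belongs to $\Theta_{\tilde\kappa}$ by Theorem IV.1. By concavity of the arctangent, it is at least $\frac{1-\eta}{1+\eta}\theta_+$. This proves (8).

For (9), let $\psi>0$ belong to some $\Theta_{\kappa_1}$, and put $\tau=(1-\eta)\psi$. We show that $\tau\in\Theta_{\tilde\kappa}$. By Proposition II.1 we may transpose $H$ and assume $k:=\tilde\kappa/\kappa_1\le1$.

The triples $(1,1,\tilde\kappa)$ and $(1/\eta,\eta,\kappa_1e^{j\psi})$ are valid. Adding them with the coefficients $\sigma$ and $k\sigma'$, where $\sigma,\sigma'$ are as in (7), gives the valid triple

$$
(\alpha,\beta,z)=\left(\sigma+k\sigma'/\eta,\ \ \sigma+k\sigma'\eta,\ \ \tilde\kappa e^{j\tau}\right).
$$

Here $\beta\ge\eta^2\alpha$, and $\beta\ge\sigma=\sin(\eta\psi)/\sin\psi\ge\eta$ by concavity of the sine. With $h=\max\{1,\eta\alpha\}$, we obtain $\alpha/h\le1/\eta$ and $\beta/h\ge\eta$. Hence $(\eta,\tau)$ is certified with the weight $\tilde\kappa/h\le\tilde\kappa$.

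Theorem III.1, with $t=1-\eta$, certifies $(\eta^{1-\eta},\tau)$ with the weight $\tilde\kappa^{\eta}\kappa_1^{1-\eta}\ge\tilde\kappa$. This weight therefore also certifies $(\eta,\tau)$. Since (2) is affine in $\kappa$, the intermediate weight $\tilde\kappa$ certifies $(\eta,\tau)$ as well.

The remaining claims are proved in Section VI. ∎

For the value $\eta=0.8$ used in [8], the two fractions are $1/9$ and $1/5$. The loss in (9) can be avoided. Once $\gamma$ is fixed, (2) is a linear matrix inequality in $z=\kappa e^{j\theta}$, so the extreme values of $\arg z$ can be computed with $\kappa$ left free.

**Remark 2.** The assumption of [8] does hold for reciprocal networks. Suppose $H^T=UHU^*$ for a unitary $U$ that is block diagonal over the buses. Then $\mathcal L_\kappa=\mathcal L_{1/\kappa}$ by Proposition II.1, and $\mathcal L_\kappa\subset\mathcal L_1$ by Theorem III.1. This covers balanced RLC networks in the untransformed $dq$ frame, with $U=I\otimes\operatorname{diag}(1,-1)$. The frame transformation of [2] need not preserve this symmetry. For gain limits alone, the optimality of equal weights for reciprocal matrices is classical [17].

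## VI. Study Cases

The following systems can be solved in closed form, and they establish the sharpness claims. Throughout, $d=e^{j(\psi-\pi/2)}$, so that $\operatorname{Re}(e^{-j\theta}d)=\sin(\psi-\theta)$.

### A. Ring with $l$ Phase Converters

Let $0<\psi<\pi$ and $c=\sqrt{2\sin\psi}$. Consider the link with one phase bus

$$
y=du+ce,\qquad o=e+cu,\qquad u=-\delta y .
$$

It is well posed for $0\le\theta\le\psi$, and $F=1-2\sin\psi/(\delta^{-1}+d)$.

Let $0\le\tau<\psi$ and $h=\sin(\psi-\tau)$. As $\delta$ ranges over the values complying with $\tau$, the number $1/(\delta^{-1}+d)$ fills the open disk with center $e^{-j\tau}/(2h)$ and radius $1/(2h)$. Since $h-e^{-j\tau}\sin\psi=-e^{-j\psi}\sin\tau$,

$$
G(\tau)=\frac{\sin\tau+\sin\psi}{\sin(\psi-\tau)}=\frac1{\rho(\tau,\psi)} .
$$

Form a ring of $l$ such links and one gain bus. By (3), $(\gamma,\tau)$ is safe exactly when $\gamma\le\rho(\tau,\psi)^l$. In particular, $(1,0)$ is safe. The block $H_{\phi\phi}$ is triangular with diagonal entries $d$, so $\psi$ is safe for the phase subset alone. Thus part 1) of Theorem IV.1 is sharp.

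For $l=1$ the network is

$$
H_1=\begin{bmatrix}1&c\\ c&d\end{bmatrix}.
$$

At $(\gamma,\theta,\kappa)=(1,0,1)$, the left side of (2) vanishes identically, and (5) holds at $\psi$. Since $\mathcal L_1\subset\mathcal S$, part 2) is sharp too. For larger $l$, add uncoupled phase buses with diagonal entry $d$.

For $\psi=\pi/2$ and $l=1$, the boundary is $\gamma=\tan(\pi/4-\tau/2)$, a strictly convex function of $\tau$. Interpolating linearly in $\gamma$, instead of $\log\gamma$, can therefore produce an unsafe code.

Finally, take $\psi<\pi/2$ and the network $H_1\oplus\overline{H_1}$. Here $[\theta_-,\theta_+]=[-\psi,\psi]$ and $\overline\gamma=1$. Safety requires $\eta\le\rho(|\theta|,\psi)$, so

$$
|\Theta_{\tilde\kappa}|\le4\arctan\left(\frac{1-\eta}{1+\eta}\tan\frac\psi2\right).
$$

Letting $\psi\to0$ shows that (8) is sharp.

### B. Passive Six-Converter System

Let $0<\psi<\pi/2$ and $0<\epsilon<\sin\psi$. Define

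$$
H=\begin{bmatrix}\epsilon&\sqrt2\,\epsilon\\0&d\end{bmatrix}\oplus\begin{bmatrix}\epsilon&\sqrt2\,\epsilon\\0&\overline d\end{bmatrix}\oplus\begin{bmatrix}1&0\\ \sqrt2\,\epsilon&1\end{bmatrix}.
$$

In each summand, the first bus is a gain bus and the second is a phase bus. Then $\operatorname{He}H\succ0$ and $[\theta_-,\theta_+]=[-\psi,\psi]$.

Evaluating (2) on each summand shows that, for $|\theta|\le\psi$, the code $(\gamma,\theta)$ belongs to $\mathcal L_\kappa$ if and only if $\gamma<1$ and

$$
\frac{\epsilon^2\gamma}{1-\epsilon^2\gamma^2}\le\kappa\sin(\psi-|\theta|),\qquad \kappa\epsilon^2\le(\gamma^{-1}-\gamma)\cos\theta. \tag{10}
$$

The first inequality bounds $\kappa$ from below and the second from above. Both tighten strictly as $\gamma$ or $|\theta|$ grows. The maximum $\overline\gamma$ is therefore attained only at $\theta=0$, with a unique $\tilde\kappa$ for which both are equalities. As $\epsilon\to0$, we have $\overline\gamma\to1$.

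At $\gamma=\eta\overline\gamma$ and $\kappa=\tilde\kappa$, the first inequality becomes

$$
\sin(\psi-|\theta|)\ge\eta\sin\psi\cdot\frac{1-\epsilon^2\overline\gamma^2}{1-\epsilon^2\eta^2\overline\gamma^2}.
$$

For $\kappa=1$, by contrast, any fixed $|\theta|<\psi$ satisfies (10) once $\epsilon$ is small. Thus

$$
\limsup_{\epsilon\to0}\frac{|\Theta_{\tilde\kappa}|}{|\Theta_1|}\le1-\frac{\arcsin(\eta\sin\psi)}{\psi}.
$$

The right side tends to $1-\eta$ as $\psi\to0$, so (9) is sharp.

A greatest element of $\{\mathcal L_\kappa\}$ would contain $(\overline\gamma,0)$, and would therefore be $\mathcal L_{\tilde\kappa}$. But $\mathcal L_1\not\subset\mathcal L_{\tilde\kappa}$ for small $\epsilon$, so no greatest element exists. This completes the proof of Theorem V.1.

## VII. Conclusion

At a fixed frequency, partitioned gain and phase limits obey a convexity law in the coordinates of the Bode plot, for angles less than π apart. Together with monotonicity in the gain limits, it characterizes the exact regions of arbitrary network matrices, up to approximation. For two subsets, the number of phase converters imposes a sharp limit on the steepness of the exact trade-off. The certificate of [8] obeys the one-converter limit at every size.

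The interpolation and exchange laws hold for every network, so they apply to physical grids in any of the frames used in [2], [8]. The converse uses abstract, nonreciprocal networks. We have not determined which convex sets arise when the network must be passive or built from RLC branches, and further rules may hold in those classes.

## Appendix: Proof of Propositions

### A. Proof of Proposition II.1

Let $\Pi$ be the Hermitian matrix of the form (2) in the variables $(y,u)$. It has $np$ positive and $np$ negative eigenvalues. Validity means that $\Pi\succeq0$ on the $np$-dimensional space $V=\{(Hu,u)\}$. We use the nonstrict form of the dualization lemma [18]:

$$
\Pi\succeq0\text{ on }V\iff\Pi^{-1}\preceq0\text{ on }V^\perp. \tag{11}
$$

To prove it, suppose that the left side holds and that $w\in V^\perp$ has $w^*\Pi^{-1}w>0$. Then $v=\Pi^{-1}w$ is $\Pi$-orthogonal to $V$ and has $v^*\Pi v>0$. Thus $v\notin V$, and $\Pi\succeq0$ on a space of dimension $np+1$. This contradicts the inertia of $\Pi$. The converse is the same argument applied to $-\Pi^{-1}$ and $V^\perp$.

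The matrix $\Pi^{-1}$ has the same structure as $\Pi$, with parameters $(1/\alpha_r,\,1/\beta_r,\,1/\overline{z_s})$. The left condition in (11) is preserved by averaging $\Pi$, and the right one by averaging $\Pi^{-1}$. The hypothesis on the angles keeps the averages nonsingular. This proves 1).

For 2), note that $V^\perp=\{(w,-H^*w)\}$. Put $u=\overline w$ and $y=H^Tu$. The right condition in (11) becomes

$$
\gamma^{-1}\|u_g\|^2-\gamma\|y_g\|^2+2\kappa^{-1}\operatorname{Re}(e^{j\theta}y_\phi^*u_\phi)\ge0,
$$

which defines $\mathcal L_{1/\kappa}(H^T)$. ∎

### B. Proof of Proposition III.2

*Step 1: a symbol that rotates with the height in a strip.* Choose $\alpha>0$ with $(1+\alpha)\psi<\pi/2$, and let

$$
\varphi(X)=\frac1{e^{\alpha X}-je^{-X}} .
$$

For $X=\xi+j\theta$,

$$
\frac{e^{j\theta}}{\varphi(X)}=e^{\alpha\xi}e^{j(1+\alpha)\theta}-je^{-\xi}.
$$

Hence, on a strip slightly wider than $|\theta|\le\psi$, the function $\varphi$ is holomorphic and satisfies $\operatorname{Re}(e^{-j\theta}\varphi)>0$. It decays exponentially as $|\xi|\to\infty$, uniformly in $\theta$.

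At $X_0=\xi_0+j\epsilon$,

$$
\operatorname{Re}\frac1{\varphi(X_0)}=e^{\alpha\xi_0}\cos(\alpha\epsilon)-e^{-\xi_0}\sin\epsilon .
$$

Fix $\xi_0$ so negative that this is negative. Then $\operatorname{Re}\varphi(X_0)<0$.

For a large integer $\nu$, the periodic function $\sum_{k\in\mathbb Z}\varphi(X+2\pi\nu k)$ retains both strict inequalities. It is holomorphic on the wider strip, so its Fourier series converges uniformly on $|\theta|\le\psi$. By periodicity and compactness, a truncation

$$
f(X)=\sum_{|k|\le K}f_ke^{-jkX/\nu}
$$

satisfies, for some $c_1>0$,

$$
\operatorname{Re}\left(e^{-j\theta}f(\xi+j\theta)\right)\ge c_1\quad(\xi\in\mathbb R,\ |\theta|\le\psi),\qquad \operatorname{Re}f(X_0)<0. \tag{12}
$$

Below, $C$ denotes positive constants independent of $N$ and $\theta$.

*Step 2: the link.* Let $L=\nu N\ge K$, and index the buses by $i=0,\dots,2L$. Let $T_{ik}=f_{i-k}$, with $f_k=0$ for $|k|>K$. Put $v_i=e^{jiX_0/\nu}$, so that $|v_i|=e^{-i\epsilon/\nu}$.

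Away from the two ends, $(Tv)_i=f(X_0)v_i$. Therefore

$$
(T-f(X_0)I)v=w+w', \tag{13}
$$

where $w$ is supported on $i<K$ and $w'$ on $i>2L-K$. The first $K$ entries of $w$ do not depend on $N$, and $\|w'\|\le Ce^{-2N\epsilon}$. The link is

$$
y=Tu+we,\qquad o=u_L .
$$

*Step 3: upper bound.* Let $|\theta|\le\psi$ and $D=\operatorname{diag}(e^{i\theta/\nu})$. The matrix $DTD^{-1}$ is Toeplitz with symbol $\xi\mapsto f(\xi+j\theta)$. By (12) and Parseval's identity, $\operatorname{He}(e^{-j\theta}DTD^{-1})\succeq c_1I$.

A compliant diagonal $\Delta$ commutes with $D$ and has $\operatorname{He}(e^{-j\theta}\Delta^{-1})\succ0$. Thus

$$
\left\|D(\Delta^{-1}+T)^{-1}D^{-1}\right\|\le1/c_1, \tag{14}
$$

and the link is well posed. Since $u=-(\Delta^{-1}+T)^{-1}we$,

$$
e^{N\theta}|u_L|\le\|Du\|\le\|Dw\|\,|e|/c_1\le C|e|.
$$

Hence $G(\theta)\le Ce^{-N\theta}$.

*Step 4: lower bound.* By (12), the choice $\Delta^{-1}=-f(X_0)I$ complies with $\theta=0$. From (13), and from (14) with $D=I$,

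$$
G(0)\ge|v_L|-\|w'\|/c_1\ge\tfrac12e^{-N\epsilon}
$$

for large $N$.

Now close the link through one gain bus. By (3), the code $(\lambda,\theta)$ is safe for this ring exactly when $e^\lambda G(\theta)\le1$. Theorem III.1 then gives $G(0)^2\le G(\theta)G(-\theta)$. Together with Step 3, this yields

$$
G(\theta)\ge C^{-1}e^{-N\theta-2N\epsilon}.
$$

The two bounds imply (4) for all sufficiently large $N$. ∎
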